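\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Hnorm}[1]{\|#1\|_{\calH}}
\newcommand{\Nnorm}[1]{\|#1\|_{N}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\FedAvg}{FedAvg\xspace}
\newcommand{\FedProx}{FedProx\xspace}

\title{Non-parametric Error Bounds for FedAvg and FedProx:\\ A Short Proof}
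\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\FedAvg and \FedProx need not minimize the empirical risk of the pooled data. Su, Xu and Yang showed that they are nevertheless accurate for regression in a reproducing kernel Hilbert space (RKHS): until an early stopping time, the prediction error after $t$ rounds is $O(1/t)$ plus a heterogeneity term, however the data are split among the clients. Their proof diagonalizes a non-symmetric matrix and compares its eigenvalues with those of the kernel matrix.

In this paper, we give a proof of about one page that needs neither step. We bound the covariance of the fitted values by a multiple of the identity and by a multiple of the kernel matrix, and then take the trace. The only tool is the spectral theorem for symmetric matrices. No assumption is added, and the constants improve. The same inequalities give the high-probability, finite-rank and RKHS-norm theorems of that work.
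\end{abstract}

\section{Introduction}
\label{sec:intro}

In Federated Learning (FL), clients improve a shared model on their own data, and a server averages the results. Between two averaging steps, a client takes $s$ gradient steps under \FedAvg \cite{mcmahan} and one proximal step under \FedProx \cite{li}. This local work saves communication, but it displaces the limit of the iteration. Even for least squares, the limit is in general not a stationary point of the global objective \cite{pathak}.

Su, Xu and Yang \cite{sxy} showed that the statistical price of this displacement is controlled by one explicit factor $\kappa$, which is close to $1$ when the step size $\eta$ is small. Their main theorem \cite[Theorem 1]{sxy}\footnote{Results of \cite{sxy} are numbered as in the arXiv version.} concerns regression in an RKHS $\calH$ from $N$ observations. It states that, for every $f\in\calH$ and every round $t$ up to an early stopping time $T$, the global model $f_t$ satisfies
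\begin{equation}
\label{eq:sxy}
\Expect\Nnorm{f_t-f}^2\le \frac{3\kappa}{2e\eta ts}\left(\Hnorm{f_0-f}^2+1\right)+\frac{3\kappa}{N}\|\Delta_f\|_2^2 .
\end{equation}
Here $\Nnorm{\cdot}$ is the empirical norm, and the vector $\Delta_f$ lists the differences between the clients' true models and $f$ at the covariates.

The proof of \eqref{eq:sxy} in \cite{sxy} is the only one we know. It transfers the recursion from $\calH$ to the vector of fitted values. There the dynamics are governed by the product $K_\bx P$ of the kernel matrix and a block diagonal matrix. This product is not symmetric, so the proof conjugates it by $P^{1/2}$, bounds the distortion of the resulting non-orthogonal eigenbasis, and returns to the eigenvalues of $K_\bx$ by Ostrowski's theorem. In all, it takes three propositions and seven lemmas. \emph{Does one need to compare the federated and the centralized spectra in order to bound the error?} We show that one does not.

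\paragraph*{Contributions}
Our proof has two steps.

First, we keep the recursion in $\calH$, where it is self-adjoint. Three operators matter: one measures the prediction error, one contracts the error in each round, and one describes the noise that a round injects. They turn out to be the same average over the clients, taken with the zeroth, first and second power of a local preconditioner. Scalar inequalities therefore suffice to compare them (Lemma~\ref{lmm:round}).

Second, this comparison shows that the matrix $A$ which maps responses to fitted values satisfies
\[
AA^\top\preceq\kappa I\qquad\text{and}\qquad AA^\top\preceq \eta ts\,K_\bx .
\]
The first inequality bounds the effect of heterogeneity. The two together bound the variance, because a trace can be computed in the eigenbasis of $K_\bx$ whether or not $A$ commutes with $K_\bx$ (Proposition~\ref{prop:general}).

This gives \eqref{eq:sxy} with smaller constants (Theorem~\ref{thm:main}). The matrix $P$ and its identities, the similarity transformation and Ostrowski's theorem all drop out. The other three convergence theorems of \cite{sxy} then take a few lines each, and we state them under their original numbers (Theorems~\ref{thm:hp}--\ref{thm:theta}). We do not revisit the applications of Theorem~\ref{thm:theta} to random designs and federation gains.

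\subsection{Related work}

\paragraph*{On local updates for quadratic losses}
It is well known that local steps on a quadratic loss amount to one preconditioned gradient step. Charles and Kone\v{c}n\'y \cite{ck20,ck21} call the preconditioner a distortion matrix; see also \cite{pathak,fednova,mitra}. Wang \cite{wang} recently used moments of the preconditioner to find the worst-case displacement of the limit when the local losses are strongly convex. These works measure optimization error rather than statistical error.

Closest to our argument is the part of \cite{sxy} on the RKHS norm. The inequalities of our Lemma~\ref{lmm:round} are contained in \cite[Lemmas 2, 9 and 10]{sxy}. The one for the noise is derived there through $P$, and Lemmas 9 and 10 are not used for the prediction error. What we add is the direct derivation, and the observation that these inequalities alone imply \eqref{eq:sxy}. Given Lemma~\ref{lmm:round}, our proofs of Theorems~\ref{thm:hp}--\ref{thm:theta} follow the outlines in \cite{sxy}.

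\paragraph*{Early stopping}
For centralized gradient descent, $A$ is a polynomial in $K_\bx$, and the risk can be computed one eigenvalue at a time \cite{by,rwy}. Like \cite{sxy}, we take the form of the stopping rule and the scalar estimate for the bias from Raskutti, Wainwright and Yu \cite{rwy}. Other routes to risk bounds for early stopping in the centralized setting are developed in \cite{wei,paik}.

\section{Problem Formulation}
\label{sec:problem}

\paragraph{System model.}
The setting is that of \cite{sxy}. There are $M$ clients, and client $i$ holds covariates $\bx_i=(x_{i1},\dots,x_{in_i})$ and responses $y_i\in\reals^{n_i}$. Let $N\triangleq\sum_i n_i$ and $w_i\triangleq n_i/N$. We write $\bx$ and $y$ for the stacked data. The covariates are fixed and arbitrary.

\paragraph{Data heterogeneity.}
Each client has its own true model $f_i^*$, and $y_{ij}=f_i^*(x_{ij})+\xi_{ij}$. Expectations are over the noise vector $\xi\in\reals^N$. As in the proofs of \cite{sxy}, we assume that
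\[
\Expect[\xi]=0,\qquad \Expect[\xi\xi^\top]\preceq\sigma^2I ,
\]
which covers independent centered coordinates of variance at most $\sigma^2$. Let $y^*\triangleq\Expect[y]$ and $\Delta_f\triangleq y^*-f(\bx)$, so that $y=f(\bx)+\Delta_f+\xi$.

\paragraph{Non-parametric regression.}
The models lie in an RKHS $\calH$ with kernel $k$. Let $K_{\bx_i}$ and $K_\bx$ be the Gram matrices of $\bx_i$ and $\bx$, divided by $n_i$ and $N$ respectively. The eigenvalues of $K_\bx$ are $\lambda_1\ge\dots\ge\lambda_N\ge0$.

\paragraph{Additional notation.}
We give $\reals^n$ the inner product $\langle u,v\rangle_n\triangleq u^\top v/n$, for which the adjoint of a square matrix is still its transpose. Thus $\Nnorm{\Delta_f}^2=\|\Delta_f\|_2^2/N$, and $\langle u,v\rangle_N=\sum_iw_i\langle u_i,v_i\rangle_{n_i}$ for vectors split into client blocks. Define the sampling operators $S_if\triangleq f(\bx_i)$ and $Sf\triangleq f(\bx)$, and let $\Nnorm{f}\triangleq\Nnorm{Sf}$. The reproducing property gives $S_i^*v=\frac1{n_i}\sum_jv_jk(\cdot,x_{ij})$, and likewise for $S^*$. Hence, with $C_i\triangleq S_i^*S_i$,
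\[
S_iS_i^*=K_{\bx_i},\qquad SS^*=K_\bx,\qquad S^*S=\sum_iw_iC_i .
\]
We write $X\preceq Y$ when $Y-X$ is positive semidefinite. Every self-adjoint operator below is a multiple of the identity plus an operator of finite rank, so it can be diagonalized like a symmetric matrix.

\section{FedAvg and FedProx}
\label{sec:algorithms}

The loss of client $i$ is $\ell_i(f)\triangleq\frac12\|S_if-y_i\|_{n_i}^2$. Its gradient is $\nabla\ell_i(f)=S_i^*(S_if-y_i)$ and its Hessian is $C_i$. Fix $f_0\in\calH$ and $\eta>0$. In round $t$, client $i$ turns $f_{t-1}$ into a local model $f_{i,t}$, and the server sets $f_t=\sum_iw_if_{i,t}$.

\paragraph{FedAvg.}
The model $f_{i,t}$ results from $s$ steps $f\mapsto f-\eta\nabla\ell_i(f)$, started at $f_{t-1}$.

\paragraph{FedProx.}
The model $f_{i,t}$ minimizes $\ell_i(f)+\frac1{2\eta}\Hnorm{f-f_{t-1}}^2$. For this algorithm, read $s=1$ in all formulas.

\medskip
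Let $\gamma\triangleq\eta\max_i\opnorm{K_{\bx_i}}$, so that the eigenvalues of each $\eta C_i$ lie in $[0,\gamma]$. We exclude the trivial case $\gamma=0$. For \FedAvg we assume $\gamma<1$, as in \cite{sxy}; for \FedProx no upper bound is needed. The factor in \eqref{eq:sxy} is
\[
\kappa\triangleq
\begin{cases}
\dfrac{\gamma s}{1-(1-\gamma)^s}&\text{for FedAvg},\\[2mm]
1+\gamma&\text{for FedProx}.
\end{cases}
\]
In both cases $\kappa\ge1$.

\section{Recursive Dynamics in the RKHS}
\label{sec:dynamics}

The next lemma contains all that we need to know about the two algorithms.

\begin{lemma}
\label{lmm:round}
There is a linear map $B:\reals^N\to\calH$, not depending on $y$ or $t$, such that
\begin{equation}
\label{eq:round}
f_t=f_{t-1}+B(y-Sf_{t-1}).
\end{equation}
The operator $D\triangleq BS$ is self-adjoint, and
\begin{equation}
\label{eq:compare}
\frac{\eta s}{\kappa}\,S^*S\preceq D\preceq I,\qquad BB^*\preceq\eta s\,D .
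\end{equation}
\end{lemma}

\begin{proof}
Let $q(\mu)=\sum_{r=0}^{s-1}(1-\mu)^r$ for \FedAvg and $q(\mu)=1/(1+\mu)$ for \FedProx, and put $Q_i=q(\eta C_i)$. The local increment $h=f_{i,t}-f_{t-1}$ equals $-\eta Q_i\nabla\ell_i(f_{t-1})$. For \FedAvg, this holds because each step multiplies the gradient by $I-\eta C_i$. For \FedProx, it is the optimality condition $\nabla\ell_i(f_{t-1})+C_ih+h/\eta=0$. Averaging gives \eqref{eq:round} with
\[
Bz=\eta\sum_iw_iQ_iS_i^*z_i .
\]
The $i$-th block of $B^*g$ is $\eta S_iQ_ig$, and $Q_i$ commutes with $C_i$. Therefore
\[
S^*S=\sum_iw_iC_i,\qquad D=\eta\sum_iw_iQ_iC_i,\qquad BB^*=\eta^2\sum_iw_iQ_i^2C_i .
\]
On $[0,\gamma]$, the function $q$ is non-increasing from $q(0)=s$ to $q(\gamma)=s/\kappa$. Also $\mu q(\mu)$, which equals $1-(1-\mu)^s$ or $\mu/(1+\mu)$, is at most $1$. Hence
\[
\frac{s}{\kappa}\,C_i\preceq Q_iC_i\preceq\frac1\eta\, I,\qquad Q_i^2C_i\preceq s\,Q_iC_i .
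\]
Averaging with the weights $w_i$ gives \eqref{eq:compare}.
\end{proof}

For any $f\in\calH$, the recursion \eqref{eq:round} reads $f_t-f=(I-D)(f_{t-1}-f)+B(\Delta_f+\xi)$. Hence
\begin{equation}
\label{eq:unroll}
f_t-f=(I-D)^t(f_0-f)+GB(\Delta_f+\xi),\qquad G\triangleq\sum_{r=0}^{t-1}(I-D)^r .
\end{equation}
The operator $G$ is a polynomial in $D$, and $GD=I-(I-D)^t$. So \eqref{eq:compare} yields
\begin{equation}
\label{eq:G}
0\preceq G\preceq tI,\qquad 0\preceq GD\preceq I,\qquad GBB^*G\preceq\eta s\,GDG\preceq\eta s\,G .
\end{equation}

\section{Convergence Results}
\label{sec:results}

\subsection{Convergence of prediction error}
\label{sec:prediction}

We start with a bound that holds in every round. Its three terms account for bias, variance and heterogeneity. Let $b_t\triangleq\opnorm{D(I-D)^{2t}}$. Since $0\preceq D\preceq I$, for $t\ge1$ we have
\begin{equation}
\label{eq:b}
b_t\le\max_{\mu\ge0}\mu e^{-2t\mu}=\frac1{2et}.
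\end{equation}

\begin{proposition}
\label{prop:general}
For every $f\in\calH$ and $t\ge0$,
\[
\Expect\Nnorm{f_t-f}^2\le\frac{2\kappa b_t}{\eta s}\Hnorm{f_0-f}^2
+\frac{\sigma^2}{N}\sum_{j=1}^N\min\{\kappa,\eta ts\lambda_j\}+2\kappa\Nnorm{\Delta_f}^2 .
\]
\end{proposition}

\begin{proof}
Let $A\triangleq SGB$, an $N\times N$ matrix. By \eqref{eq:unroll},
\begin{equation}
\label{eq:split}
S(f_t-f)=S(I-D)^t(f_0-f)+A\Delta_f+A\xi .
\end{equation}
The first inequality in \eqref{eq:compare} gives $\opnorm{SX}^2\le\frac{\kappa}{\eta s}\opnorm{X^*DX}$ for every bounded operator $X$ on $\calH$. Taking $X=(I-D)^t$ and $X=G^{1/2}$, we get
\begin{equation}
\label{eq:norms}
\opnorm{S(I-D)^t}^2\le\frac{\kappa b_t}{\eta s},\qquad
\opnorm{SGS^*}=\opnorm{SG^{1/2}}^2\le\frac{\kappa}{\eta s}.
\end{equation}
By \eqref{eq:G}, $AA^\top\preceq\eta s\,SGS^*$. We bound the right side once by \eqref{eq:norms} and once by $G\preceq tI$:
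\begin{equation}
\label{eq:key}
AA^\top\preceq\kappa I,\qquad AA^\top\preceq\eta ts\,K_\bx .
\end{equation}
So, in an orthonormal eigenbasis of $K_\bx$, the $j$-th diagonal entry of $AA^\top$ is at most $\kappa$ and at most $\eta ts\lambda_j$. Therefore
\begin{equation}
\label{eq:variance}
\Expect\Nnorm{A\xi}^2\le\frac{\sigma^2}{N}\Tr(AA^\top)\le\frac{\sigma^2}{N}\sum_{j=1}^N\min\{\kappa,\eta ts\lambda_j\}.
\end{equation}
The first two terms of \eqref{eq:split} are deterministic and the third is centered. Thus
\[
\Expect\Nnorm{f_t-f}^2\le2\Nnorm{S(I-D)^t(f_0-f)}^2+2\Nnorm{A\Delta_f}^2+\Expect\Nnorm{A\xi}^2 .
\]
Apply \eqref{eq:norms}, \eqref{eq:key} and \eqref{eq:variance} to these terms in turn.
\end{proof}

The stopping time of \cite{sxy} is defined through the empirical Rademacher complexity $\calR$:
\[
T\triangleq\max\left\{t\in\mathbb{N}:\ \calR\Big(\frac1{\sqrt{\eta ts}}\Big)\le\frac1{\sqrt{2e}\,\sigma\eta ts}\right\},
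\qquad
\calR(\epsilon)\triangleq\Big(\frac1N\sum_{j=1}^N\min\{\lambda_j,\epsilon^2\}\Big)^{1/2}.
\]
The following theorem implies \eqref{eq:sxy} term by term.

\begin{theorem}[With early stopping]
\label{thm:main}
For every $f\in\calH$ and $1\le t\le T$,
\[
\Expect\Nnorm{f_t-f}^2\le\frac{\kappa}{2e\eta ts}\left(2\Hnorm{f_0-f}^2+1\right)+\frac{2\kappa}{N}\|\Delta_f\|_2^2 .
\]
\end{theorem}

\begin{proof}
After squaring, the condition that defines $T$ becomes
\begin{equation}
\label{eq:stop}
\frac{\sigma^2}{N}\sum_{j=1}^N\min\{1,\eta ts\lambda_j\}\le\frac1{2e\eta ts}.
\end{equation}
The left side is non-decreasing in $t$ and the right side is decreasing, so \eqref{eq:stop} holds for all $1\le t\le T$. As $\kappa\ge1$, the variance term in Proposition~\ref{prop:general} is then at most $\kappa/(2e\eta ts)$. For the bias term, use \eqref{eq:b}.
\end{proof}

This completes the proof of the main theorem.

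\begin{remark}[Dependence on $\kappa$]
In terms of the $\lambda_j$, the variance bound of \cite[Lemma 7]{sxy} is $\frac{\sigma^2}{N}\sum_j\min\{\kappa,\kappa\eta ts\lambda_j\}$. The bound \eqref{eq:variance} removes the second $\kappa$. Directions with $\eta ts\lambda_j\le1$ thus contribute no more than they do in the bound for $ts$ steps of centralized gradient descent.
\end{remark}

The next two theorems use the same estimates, and their proofs are in Appendix~\ref{app:prediction}. The first also uses two classical inequalities for quadratic forms.

\begin{theorem}[High-probability bounds]
\label{thm:hp}
Let the coordinates of $\xi$ be independent. For $f\in\calH$ and $1\le t\le T$, put
\[
\varepsilon_t\triangleq\prob{\Nnorm{f_t-f}^2\ge\frac{3\kappa}{2e\eta ts}\left(\Hnorm{f_0-f}^2+3\right)+\frac{3\kappa}{N}\|\Delta_f\|_2^2}.
\]
\begin{itemize}
\item If each coordinate has sub-Gaussian norm at most $\sigma$, then $\varepsilon_t\le\exp(-cN/(\sigma^2\eta ts))$, where $c>0$ is universal.
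\item If each coordinate has $p$-th absolute moment at most $M_p$ for some $p\ge4$, then $\varepsilon_t\le c_pM_p\,(\eta ts/(N\sigma^2))^{p/4}$, where $c_p$ depends only on $p$.
\end{itemize}
\end{theorem}

\begin{theorem}[Finite-rank kernel matrix]
\label{thm:rank}
If $K_\bx$ has rank $d$, then for every $f\in\calH$ and $t\ge0$,
\[
\Expect\Nnorm{f_t-f}^2\le\frac{2\kappa}{\eta s}\exp\Big(-\frac{2\eta s\lambda_d}{\kappa}\,t\Big)\Hnorm{f_0-f}^2+\kappa\sigma^2\frac dN+\frac{2\kappa}{N}\|\Delta_f\|_2^2 .
\]
\end{theorem}

\subsection{Convergence of model coefficients}
\label{sec:coefficients}

Now let $\calH$ have finite dimension $d$, with an orthonormal basis of features $\phi=(\phi_1,\dots,\phi_d)$. The RKHS norm of a model is the Euclidean norm of its coefficients. In this basis $S^*S$ has the matrix $\phi(\bx)^\top\phi(\bx)/N$, whose smallest eigenvalue we denote by $\rho_N$. If $\rho_N>0$, then $D$ is invertible by \eqref{eq:compare}. The recursion \eqref{eq:round} with $y^*$ in place of $y$ then has the unique fixed point $\bar f\triangleq D^{-1}By^*$, which is the common model of \cite{sxy}.

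\begin{theorem}
\label{thm:theta}
Suppose that $\dim\calH=d$ and $\rho_N>0$. Then for every $t\ge0$,
\[
\Expect\Hnorm{f_t-\bar f}^2\le\Big(1-\frac{\eta s\rho_N}{\kappa}\Big)^{2t}\Hnorm{f_0-\bar f}^2+\sigma^2\frac{\kappa d}{N\rho_N}.
\]
Moreover, for every $f\in\calH$, and in particular for each true model $f=f_j^*$,
\[
\Hnorm{\bar f-f}\le\|\Delta_f\|_2\sqrt{\frac{\kappa}{N\rho_N}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:coefficients}.

\appendix

\section{Missing Proofs in Section~\ref{sec:prediction}}
\label{app:prediction}

\subsection{Proof of Theorem~\ref{thm:hp}}

Let $\xi$ have independent centered coordinates, let $W$ be a symmetric matrix, and put $Z=\xi^\top W\xi$. If the coordinates have sub-Gaussian norm at most $\sigma$, the Hanson--Wright inequality \cite[Theorem 1.1]{rv} states that, for a universal $c_0>0$ and all $v>0$,
\begin{equation}
\label{eq:hw}
\prob{|Z-\Expect Z|\ge v}\le2\exp\left(-c_0\min\left\{\frac{v^2}{\sigma^4\fnorm{W}^2},\frac{v}{\sigma^2\opnorm{W}}\right\}\right).
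\end{equation}
If their $p$-th absolute moments are at most $M_p$ with $p\ge4$, Whittle's inequality \cite[Theorem 2]{whittle} with exponent $p/2$ gives, for some $c_p'$ depending only on $p$,
\begin{equation}
\label{eq:whittle}
\Expect|Z-\Expect Z|^{p/2}\le c_p'M_p\fnorm{W}^{p/2}.
\end{equation}

Take $W=A^\top A$ and $u=N\kappa/(2e\eta ts)$. By \eqref{eq:key}, \eqref{eq:variance} and \eqref{eq:stop},
\[
\opnorm{W}\le\kappa,\qquad \Expect Z\le\sigma^2\Tr(W)\le u,\qquad \fnorm{W}^2\le\opnorm{W}\Tr(W)\le\frac{\kappa u}{\sigma^2}.
\]
By \eqref{eq:b}--\eqref{eq:key},
\[
\Nnorm{f_t-f}^2\le\frac{3\kappa}{2e\eta ts}\Hnorm{f_0-f}^2+3\kappa\Nnorm{\Delta_f}^2+\frac{3Z}{N}.
\]
Hence $\varepsilon_t\le\prob{Z\ge3u}\le\prob{Z-\Expect Z\ge2u}$.

\paragraph{Sub-Gaussian noise.}
With $v=2u$, \eqref{eq:hw} gives $\varepsilon_t\le2\exp(-2c_0u/(\kappa\sigma^2))$. Markov's inequality gives $\varepsilon_t\le1/3$. The geometric mean of the two bounds is at most $\exp(-c_0u/(\kappa\sigma^2))$, which is the claim with $c=c_0/(2e)$.

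\paragraph{Heavy-tailed noise.}
By \eqref{eq:whittle} and Markov's inequality,
\[
\varepsilon_t\le c_p'M_p\left(\frac{\fnorm{W}^2}{4u^2}\right)^{p/4}
\le c_p'M_p\left(\frac{\kappa}{4u\sigma^2}\right)^{p/4}
=c_p'M_p\left(\frac{e\eta ts}{2N\sigma^2}\right)^{p/4},
\]
which is the claim with $c_p=c_p'(e/2)^{p/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Suppose that $Dg=\mu g$ with $\mu>0$ and $\Hnorm{g}=1$. Since $D=D^*=S^*B^*$, the function $g$ lies in the range of $S^*$. On that range $S^*S$ has the eigenvalues $\lambda_1,\dots,\lambda_d$. So \eqref{eq:compare} gives $\eta s\lambda_d/\kappa\le\mu\le1$, and therefore $b_t\le\exp(-2\eta s\lambda_dt/\kappa)$. The sum in Proposition~\ref{prop:general} has at most $d$ non-zero terms, each at most $\kappa$. Substituting both bounds proves the theorem. \qed

\begin{remark}[Bounds in terms of $K_\bx P$]
Although we have not needed it, the risk bound of \cite[Proposition 3]{sxy} can also be recovered. It is expressed through the eigenvalues $\Lambda_j$ of $K_\bx P$, where $P$ is block diagonal with blocks $q(\eta K_{\bx_i})$. From $C_iS_i^*=S_i^*K_{\bx_i}$ we get $B=\eta S^*P$. Thus $D=BS$ has the same non-zero eigenvalues as $SB=\eta K_\bx P$. It follows that $b_t=\max_j\eta\Lambda_j(1-\eta\Lambda_j)^{2t}$ and, by \eqref{eq:G} and \eqref{eq:compare},
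\[
\Tr(AA^\top)\le\eta s\,\Tr(S^*S\,GDG)\le\kappa\,\Tr\big((GD)^2\big)=\kappa\sum_{j=1}^N\big(1-(1-\eta\Lambda_j)^t\big)^2 .
\]
Using this in \eqref{eq:variance} gives that bound, with the factor $3$ replaced by $2$.
\end{remark}

\section{Missing Proofs in Section~\ref{sec:coefficients}}
\label{app:coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
By \eqref{eq:compare}, $\frac{\eta s\rho_N}{\kappa}I\preceq D\preceq I$. Since $B\Delta_{\bar f}=By^*-D\bar f=0$, the expansion \eqref{eq:unroll} becomes
\[
f_t-\bar f=(I-D)^t(f_0-\bar f)+GB\xi .
\]
The first term is deterministic, with norm at most $(1-\eta s\rho_N/\kappa)^t\Hnorm{f_0-\bar f}$. The second is centered. By \eqref{eq:G}, $GBB^*G\preceq\eta s\,G\preceq\eta s\,D^{-1}\preceq\frac{\kappa}{\rho_N}I$, so
\[
\Expect\Hnorm{GB\xi}^2=\Expect\langle\xi,B^*G^2B\xi\rangle_N\le\frac{\sigma^2}{N}\Tr(GBB^*G)\le\sigma^2\frac{\kappa d}{N\rho_N}.
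\]
This proves the first claim. For the second, note that $\bar f-f=D^{-1}B\Delta_f$. By \eqref{eq:compare}, $D^{-1}BB^*D^{-1}\preceq\eta s\,D^{-1}\preceq\frac{\kappa}{\rho_N}I$. Hence $\Hnorm{\bar f-f}^2\le\frac{\kappa}{\rho_N}\Nnorm{\Delta_f}^2$.
\end{proof}

\end{document}
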